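# Sparse Arcflow and One-Cut Models for the One-Dimensional Cutting Stock Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the one-dimensional cutting stock problem with roll length $L$ and item lengths $l_1>\dots>l_m$. After the usual reductions, the arcflow model and the one-cut model still have $\Theta(mL)$ variables in the worst case. We ask how many variables can be deleted if the model has to remain correct for every demand vector. Let $Z=\sum_i\lfloor L/l_i\rfloor\le L(1+\ln m)$. We prove that the smallest subgraph of the arcflow graph preserving the Gilmore–Gomory LP bound has between $Z$ and $Z+O(ml_1\log^4L)$ arcs. Moreover, $Z+O(m\sqrt{l_1L}\log^4L)$ arcs suffice to preserve every maximal pattern, and hence the integer optimum. If a cut may detach a block of equal items, then $O(ml_1\log^5L)$ one-cut variables preserve every maximal pattern. The first and third bounds are worst-case optimal up to logarithmic factors. The optimality of the second remains open.

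**Key words:** Cutting Stock Problem, Arcflow Model, One-Cut Model, Reduction Methods, Online Matching

## 1 Introduction and Preliminaries

Cutting and packing problems ask for an economical assignment of small items to large objects. In the one-dimensional cutting stock problem (CSP), $b_i$ items of length $l_i$, $i\in I:=\{1,\dots,m\}$, are to be cut from as few rolls of length $L$ as possible. We assume:

(i) The lengths are integers with $L>l_1>\dots>l_m>0$.

(ii) The demands satisfy $b\in\mathbb Z_+^m$. Zero demands are allowed.

A *pattern* is a vector $a\in\mathbb Z_+^m$ with $l^\top a\le L$. It is *maximal* if $l^\top a>L-l_m$. With $P^*$ denoting the set of maximal patterns, the formulation of Gilmore and Gomory [12] is the

**Standard Model**
$$\sum_{a\in P^*}x_a\to\min\qquad\text{s.t.}\qquad\sum_{a\in P^*}a\,x_a\ge b,\qquad x_a\in\mathbb Z_+ .$$

Two classical pseudo-polynomial alternatives are the arcflow model [14] and the one-cut model [8]. Martinovic, Scheithauer and Valério de Carvalho [13] reduce both by arranging the items of a pattern in decreasing order. They show that the reduced models have the LP bound of the standard model, and that their numbers of variables differ by exactly $m$. They also observe that a pattern can still have several representations [13, Remark 2].

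Further reductions include graph compression [2], the meet-in-the-middle principle [4] and the reflect formulation [7]; see [5] for a survey. To our knowledge, none of these comes with a worst-case guarantee of smaller order than $mL$. Reduced-cost fixing [6] can remove many more arcs, but it depends on the given demands.

We ask how far the deletion of variables can go. Fix $l$ and $L$. We call a model *tight* if its continuous relaxation has the same optimal value as that of the standard model for every $b$. We call it *exact* if, in addition, the integer optima agree for every $b$. Put
$$Z:=\sum_{i\in I}\lfloor L/l_i\rfloor\le L(1+\ln m).$$
Our results are the following.

- The smallest tight subgraph of the arcflow graph has between $Z$ and $Z+O(ml_1\log^4L)$ arcs (Theorem 4).
- There is an exact subgraph with $Z+O(m\sqrt{l_1L}\log^4L)$ arcs (Theorem 10).
- There is an exact one-cut model with $O(ml_1\log^5L)$ variables, provided that a cut may detach a block of equal items (Theorem 12).
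- For every value of $\lfloor L/l_1\rfloor$, there are instances on which tight arcflow models need $\Omega(ml_1+L)$ variables and tight one-cut models need $\Omega(ml_1)$. On these instances the reduced arcflow graph of [13] has $\Theta(mL)$ arcs (Theorem 13).

Our constructions do not prescribe an order of the items. We keep a sparse random set of arcs and show that every pattern we need can be arranged so that it uses only these arcs.

The closest earlier bounds concern algorithms for the unbounded knapsack problem. Chan and He [3, Section 7] obtain running time $O(ml_1\log^2l_1)$ by jumping between geometrically spaced windows of positions, and we borrow such windows from them. Their jumps carry many copies of an item, so they are not arcs of the arcflow graph, and their recursion only has to retain one optimal pattern. The halving recursion of Axiotis and Tzamos [1] can be read as a model with $O(l_1^2\log L)$ unrestricted cuts. We also use the online matching lemma of Feldman, Friedman and Pippenger [10], in the spirit of [11].

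Section 2 treats the continuous relaxation of the arcflow model, and Section 3 the integer model. Section 4 deals with one-cuts. Section 5 compares the resulting sizes with lower bounds and with [13].

Throughout, intervals are sets of integers, and
$$w:=l_1,\qquad \lambda:=\lfloor\log_2L\rfloor+1 .$$
Thus $\lambda\ge2$ and $L+1\le2^\lambda$. We regard $a\in\mathbb Z_+^m$ as a collection of items. Its *load* is $l^\top a$, and the *mass* of type $i$ is $a_il_i$. A pattern is *full* if its load exceeds $L-w$. Every maximal pattern is full.

## 2 The Arcflow Model and Its Continuous Relaxation

The arc $(p,i)$ leads from vertex $p\ge0$ to vertex $p+l_i$. A set $\mathcal A$ of arcs within $\{0,\dots,L\}$ defines the

**Arcflow Model**
$$\begin{aligned}
&\sum_{(0,i)\in\mathcal A}x_{0i}\to\min\\
\text{s.t.}\quad&\sum_{(p,i)\in\mathcal A:\ p+l_i=q}x_{pi}\ \ge\sum_{(q,i)\in\mathcal A}x_{qi},&&q=1,\dots,L,\\
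&\sum_{p:\ (p,i)\in\mathcal A}x_{pi}\ge b_i,&&i\in I,\\
&x_{pi}\in\mathbb Z_+,&&(p,i)\in\mathcal A .
\end{aligned}$$

A path may end at any vertex, so no loss arcs are needed. We say that $a$ can be *placed at* $p$ if some path starting at $p$ has exactly $a_i$ arcs of type $i$ for every $i$. Our auxiliary constructions may contain arcs ending beyond $L$. No pattern uses them, and they are discarded at the end.

**Lemma 1.**

(a) If every maximal pattern can be placed at $0$, then $\mathcal A$ is exact.

(b) If every maximal pattern with at most $\lambda$ types can be placed at $0$, then $\mathcal A$ is tight.

(c) If $\mathcal A$ is tight, then $|\mathcal A|\ge Z$.

*Proof.* Every feasible flow decomposes into paths starting at $0$, with integer weights if the flow is integral. Each path is a pattern. Hence the optimal values are at least those of the standard model, and (a) follows.

For (b), let $z>0$ be the LP value of the standard model. Then $b\le zc$ for a point $c$ in the convex hull of all patterns. Choose such a point with largest load and write it as a convex combination of vertices of the hull. Every vertex $a$ with positive weight is maximal, since otherwise the load could be increased.

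We now use a familiar pigeonhole argument, cf. [9, 3]. If $a$ had more than $\lambda$ types, two different sets of its types would have the same total length. The difference $d$ of their incidence vectors would give two patterns $a\pm d$, so $a$ would not be a vertex. This proves (b).

For (c), let $b$ be the $i$-th unit vector. The standard LP value is $1/\lfloor L/l_i\rfloor$, so some path contains $\lfloor L/l_i\rfloor$ arcs of type $i$. ∎

The lower bound $Z$ is the size of
$$\mathcal A_0:=\{(p,i)\mid l_i\text{ divides }p,\ p+l_i\le L\}.$$
If $\operatorname{lcm}(l_i,l_j)$ is small, a path in $\mathcal A_0$ can frequently change between types $i$ and $j$. If it is large, steps of one type visit many residue classes modulo the other length. The next lemma uses this to cross an interval with few arcs.

**Lemma 2.** Let $0\le g<g'\le L$, $G:=g'-g\ge w$ and $0<\varepsilon\le1$. There is a set of $O(mw\lambda(\lambda+1/\varepsilon))$ arcs with the following property. For all $p\in[g,g+w)$ and all $i\ne j$ with $\operatorname{lcm}(l_i,l_j)\ge\varepsilon G$, there is a path from $p$ to $[g',g'+w)$ that uses only types $i$ and $j$, and whose arcs of type $j$ have total length at most $\varepsilon G$.

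*Proof.* Let $H\ge0$ be the largest integer with $2^Hw\le\varepsilon G$, or $H=0$ if there is none. Then $G<2^{H+1}w/\varepsilon$.

For every type $c$ and $r=0,\dots,H$, choose a set $S_{c,r}$ of residues modulo $l_c$. Each residue is included independently with probability $\min\{1,12\lambda/2^r\}$. We keep the arc $(q,c)$ in two cases:

- $q\in[g,g+2^{r+1}w)$ and $q\bmod l_c\in S_{c,r}$ for some $r<H$;
- $q\in[g,g')$ and $q\bmod l_c\in S_{c,H}$.

The expected number of arcs is at most $24mw\lambda(H+1/\varepsilon)$, where $H\le\lambda$.

Let $r<H$, $q\in[g,g')$, and $c\ne c'$ with $\operatorname{lcm}(l_c,l_{c'})\ge\varepsilon G$. The numbers $q+yl_c$, $0\le y<2^r$, are distinct modulo $l_{c'}$, because $2^rl_c\le\varepsilon G$. They all miss $S_{c',r+1}$ with probability at most $e^{-6\lambda}$. There are at most $L^4<e^{4\lambda}$ choices of $(r,q,c,c')$. By the union bound and Markov's inequality, we can fix sets for which no such miss occurs and the number of arcs is at most twice its expectation.

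Let $c_0,\dots,c_H$ alternate between $i$ and $j$, with $c_H=i$. We construct vertices
$$p_r\in[g,g+2^rw)\qquad\text{with}\qquad p_r\bmod l_{c_r}\in S_{c_r,r}.$$
Since $S_{c_0,0}$ contains all residues, we may take $p_0=p$. For $r<H$, one of the vertices $p_r+yl_{c_r}$, $0\le y<2^r$, qualifies as $p_{r+1}$, and all arcs leading to it have been kept.

From $p_H$ we follow arcs of type $i$ until we reach $[g',g'+w)$. The arcs of type $j$ have total length at most $p_H-p\le\varepsilon G$. ∎

We apply this lemma to intervals of geometrically decreasing length. For $0\le g<e\le L$ and $0<\delta\le1/8$, define the *$\delta$-milestones* of $[g,e]$ by $g_0:=g$ and
$$G_\nu:=\lfloor\delta(e-g_\nu)/2\rfloor,\qquad g_{\nu+1}:=g_\nu+G_\nu,$$
as long as $e-g_\nu\ge8w/\delta$. Let $g_N$ be the last milestone. Then $G_\nu\ge4w$, $N=O(\lambda/\delta)$ and $e-g_N<8w/\delta$. Moreover,
$$p\in[g_\nu,g_{\nu+1}),\quad p+\ell>e-w\qquad\Longrightarrow\qquad G_\nu+w\le\delta\ell .\tag{1}$$
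Indeed, with $D=e-g_\nu$ we have $G_\nu+w\le\frac58\delta D$ and $\ell>D-G_\nu-w\ge\frac58D$.

Let $s\ge2$ and $\varepsilon:=1/(4s)$. The *share* of a type is its mass divided by the load. We call $a\ne0$ *$s$-balanced* if it has at most $s$ types, one of which, the *hub* $h$, satisfies:

(B1) The share of $h$ is at least $\varepsilon$ and at most $1/2$.

(B2) $\varepsilon a_il_i\le\operatorname{lcm}(l_h,l_i)$ for all $i\ne h$.

**Proposition 3.** Let $g_0,\dots,g_N$ be the $\varepsilon$-milestones of $[g,e]$. There is a set of $O(mws\lambda^2(\lambda+s))$ arcs, including all arcs starting in $[g_N,e)$, with the following property. Every $s$-balanced $a$ can be placed at every $p\in\bigcup_\nu[g_\nu,g_\nu+w)$ with $e-w<p+l^\top a\le e$.

*Proof.* Take all arcs starting in $[g_N,e)$. For each $\nu<N$, add the arcs of Lemma 2 for $[g_\nu,g_{\nu+1})$ with parameter $\varepsilon/2$. This gives the stated size.

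We use backward induction on $\nu$, the case $\nu=N$ being clear. Let $\nu<N$ and $\ell=l^\top a$. By (B1), some type $i\neq h$ has mass at least $\ell/(2s)=2\varepsilon\ell$. By (B2) and (1),
$$\operatorname{lcm}(l_h,l_i)\ge2\varepsilon^2\ell\ge2\varepsilon G_\nu .$$
Hence Lemma 2 applies to $h$ and $i$ in either order.

The resulting path has a length $d$ with $G_\nu/2\le d\le G_\nu+w\le\varepsilon\ell$. Both types have mass at least $\varepsilon\ell$, so $a$ contains the items needed. We may prescribe which of the two types contributes at most $\varepsilon G_\nu/2\le\varepsilon d$. Let $\theta$ be the share of $h$.

**Case 1:** $\theta\ge1/4$. Let type $i$ contribute at most $\varepsilon d$. The hub contributes at least $d/2\ge\theta d$, so its share does not increase. The share remains at least $\theta-d/\ell\ge1/8\ge\varepsilon$.

**Case 2:** $\theta<1/4$. Let the hub contribute at most $\varepsilon d\le\theta d$. Its share does not decrease, and it remains at most $\theta\ell/(\ell-d)\le1/2$.

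Removing items preserves (B2). The remaining items are therefore $s$-balanced, and the induction hypothesis places them. ∎

**Theorem 4.** For all $l$ and $L$, the smallest tight arc set has at least $Z$ and at most $Z+O(ml_1\log^4L)$ arcs.

*Proof.* The lower bound is Lemma 1(c). For the upper bound, take $\mathcal A_0$ together with the arcs of Proposition 3 for $[0,L]$ and $s=\lambda$.

Let $a$ be a maximal pattern with at most $s$ types. Let $h$ be a type of largest mass, and put $\Lambda_i:=\operatorname{lcm}(l_h,l_i)$. Starting at $0$, we treat each type $i\ne h$ that violates (B2) as follows:

1. Follow arcs of type $h$ until the position is a multiple of $\Lambda_i$.
2. Follow arcs of type $i$ for a length of $\lfloor a_il_i/\Lambda_i\rfloor\Lambda_i$.

All these arcs belong to $\mathcal A_0$. Afterwards the position is again a multiple of $l_h$, and type $i$ satisfies (B2).

Step 1 uses hub mass less than $\Lambda_i<\varepsilon a_il_i\le\varepsilon a_hl_h$. In total, at most a quarter of the hub mass is used. Hence the hub has share at least $3/(4s)=3\varepsilon$ among the remaining items.

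Now suppose that the position lies in $[g_\nu,g_{\nu+1})$ for some $\nu<N$ and that the hub has share at least $2\varepsilon$. By (1), we can follow hub arcs of $\mathcal A_0$ into $[g_{\nu+1},g_{\nu+1}+w)$, and the share decreases by at most $\varepsilon$. We do this once, and repeat it as long as the share exceeds $1/2$.

If the position reaches $g_N$ at any stage, the remaining items can be placed in any order. Otherwise we stop with an $s$-balanced remainder, which is placed by Proposition 3. Lemma 1(b) completes the proof. ∎

## 3 An Arcflow Model Containing All Maximal Patterns

The integer model also needs patterns with many types. These offer many choices for the next item, but the path must never reach a vertex whose outgoing types are all used up. We prevent this with the following lemma from [10], whose short proof we include.

**Lemma 5.** Suppose that in a bipartite graph every set $X$ of at most $2k$ left vertices has at least $2|X|$ neighbours. Then any $k$ distinct left vertices, presented one at a time and possibly adaptively, can be matched irrevocably on arrival to distinct neighbours.

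*Proof.* Let $Y$ be the set of right vertices used so far, where $|Y|<k$. With $\Gamma(X)$ denoting the neighbourhood of $X$, put $\varphi(X):=|\Gamma(X)\setminus Y|-|X|$. We maintain $\varphi(X)\ge0$ for all sets $X$ of at most $2k$ unmatched left vertices. This holds initially.

Call such a set *critical* if $\varphi(X)=0$. Since $\varphi(X)\ge|X|-|Y|$, a critical set has fewer than $k$ elements. As $\varphi$ is submodular, the union of two critical sets is critical.

When $p$ arrives, let $C$ be the union of all critical sets not containing $p$. From $\varphi(C)=0$ and $\varphi(C\cup\{p\})\ge0$, we obtain a neighbour of $p$ outside $Y\cup\Gamma(C)$. Matching $p$ to it preserves the invariant. ∎

We state the sampling step in a form that also serves Section 4. Let $V\subseteq[0,L)$. For every $(p,i)\in V\times I$, let $\Phi(p,i)$ be a nonempty set of integers larger than $p$. Assume that
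$$\bigl|\{(p,i)\in B\times I\mid\Phi(p,i)\subseteq B\}\bigr|\le4|B|^2\qquad\text{for all }B\subseteq V.\tag{2}$$
For $\mathcal W\subseteq V\times I$, a *$\mathcal W$-step of type $i$* leads from a vertex $p$ with $(p,i)\in\mathcal W$ to an element of $\Phi(p,i)$.

**Lemma 6.** For every integer $n\ge1$ there is a set $\mathcal W$ of at most $6|V|m\lambda/n$ pairs with the following property. Let $R\subseteq I$ with $|R|\ge20n$, and let $t\ge1$ be an integer. Then, from all but at most $n-1$ vertices of $V$, there is a sequence of $\mathcal W$-steps that

- uses only types from $R$, each at most $t$ times, and
- has $k:=\lfloor t|R|/8\rfloor$ steps, unless it leaves $V$ earlier.

*Proof.* Include each pair independently with probability $\min\{1,3\lambda/n\}$. Let $B'\subseteq V$ and $R'\subseteq I$ have $n$ and $8n$ elements, respectively. By (2), at least $4n^2$ pairs in $B'\times R'$ satisfy $\Phi(p,i)\not\subseteq B'$. The probability that none of them is included is at most $e^{-12\lambda n}$, and there are at most $L^{9n}<e^{9\lambda n}$ choices of $(B',R')$. Together with Markov's inequality, this gives a set $\mathcal W$ of the stated size such that

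(P) for all such $B'$ and $R'$, some $(p,i)\in\mathcal W\cap(B'\times R')$ satisfies $\Phi(p,i)\not\subseteq B'$.

Fix $R$ and $t$. For $B\subseteq V$ and $X\subseteq V\setminus B$, put
$$\Gamma_B(X):=\{i\in R\mid (p,i)\in\mathcal W\text{ and }\Phi(p,i)\not\subseteq B\text{ for some }p\in X\}.$$
Start with $B=\emptyset$. As long as some $X\subseteq V\setminus B$ satisfies $|X|\le2k$ and $t|\Gamma_B(X)|<2|X|$, mark the types in $\Gamma_B(X)$ and add $X$ to $B$.

We claim that $|B|<n$ throughout. Otherwise, consider the first moment with $|B|\ge n$. Then $|B|<n+2k$, so the number of marked types is less than
$$2(n+2k)/t\le2n+|R|/2 .$$
At least $8n$ types of $R$ are therefore unmarked. If $i$ is such a type, $p\in B$ and $(p,i)\in\mathcal W$, then $\Phi(p,i)\subseteq B$. Let $B'$ consist of the $n$ largest elements of $B$. Since steps increase the position, we even have $\Phi(p,i)\subseteq B'$ when $p\in B'$. This contradicts (P).

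When the process has stopped, join each $p\in V\setminus B$ to all elements of $\Gamma_B(\{p\})\times\{1,\dots,t\}$. This bipartite graph satisfies the hypothesis of Lemma 5.

Start at any $p\in V\setminus B$ and present it to the online matching. If it is matched to a copy of type $i$, move to an element of $\Phi(p,i)\setminus B$. The new vertex either lies outside $V$, or it lies in $V\setminus B$ and has not been presented before. We can thus continue for $k$ steps or until we leave $V$. ∎

**Lemma 7.** Let $0\le g<g'\le L$, $G:=g'-g\ge4w$ and $M\ge w$. There is a set of $O(mM\lambda)$ arcs with the following property. Suppose that the types of mass at most $M$ in $a$ have total mass at least $100\lambda^2G$, and let $p\in[g,g')$. After adding the $m$ arcs leaving $p$, there is a path from $p$ to $[g',g'+w)$ that uses only items of $a$.

*Proof.* If $G\le M$, take all arcs starting in $[g,g')$. Otherwise, apply Lemma 6 with
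$$V=[g,g'),\qquad\Phi(p,i)=\{p+l_i\},\qquad n=\lceil G/M\rceil\le2G/M .$$
Condition (2) holds because an arc is determined by its ends. We obtain $O(mM\lambda)$ arcs.

Divide the occurring types of mass at most $M$ into at most $\lambda^2$ classes, according to $l_i\in[u,2u)$ and $a_i\in[t,2t)$, where $u$ and $t$ are powers of two. Some class has total mass at least $100G$. If it contains $j$ types, then
$$j\ge100G/M\ge50n\qquad\text{and}\qquad jtu>25G.$$

Set $n$ of these types aside and let $R$ consist of the others. The types set aside lead from $p$ to $n$ different vertices. One of them lies outside $V$, in which case we are done, or is an admissible starting vertex in Lemma 6. The steps provided by that lemma must leave $V$, since
$$\lfloor t|R|/8\rfloor\,u>jtu/16-w>G .$$
The first vertex outside $V$ lies in $[g',g'+w)$. ∎

**Proposition 8.** For every $M\ge w$ there is a set of $O(mM\lambda^4)$ arcs with the following property. If all masses in $a$ are at most $M$ and $L-w<p+l^\top a\le L$, then $a$ can be placed at $p$ after adding the $m$ arcs leaving $p$.

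*Proof.* Use the $\delta$-milestones of $[0,L]$ with $\delta=1/(200\lambda^2)$, so that $N=O(\lambda^3)$. Take the arcs of Lemma 7 for every $[g_\nu,g_{\nu+1})$. Add all arcs starting in $[g_N,L)$ or in one of the intervals $[g_\nu,g_\nu+w)$. This gives the stated size.

At a position in $[g_\nu,g_{\nu+1})$, the remaining load is at least $200\lambda^2G_\nu$ by (1). Lemma 7 then leads into $[g_{\nu+1},g_{\nu+1}+w)$, where all arcs are available again. Once $g_N$ is reached, the remaining items can be placed in any order. ∎

**Remark 9.** Suppose that a particular demand $b$ satisfies $l^\top b\ge L$ and $b_i\le\beta$ for all $i$. Every pattern $a\le b$ can be extended to a full pattern $a'\le b$. By Proposition 8, $O(\beta ml_1\log^4L)$ arcs preserve the integer optimum for this demand.

Combining Propositions 3 and 8, we can now treat arbitrary maximal patterns.

**Theorem 10.** For all $l$ and $L$, there is a set of $Z+O(m\sqrt{l_1L}\log^4L)$ arcs in which every maximal pattern can be placed at $0$. In particular, this set is exact.

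*Proof.* Put $\Delta:=12\lceil\sqrt{wL}\,\rceil\ge12w$. We take:

- the set $\mathcal A_0$;
- all arcs starting in the intervals $[r\Delta,r\Delta+w)$, $r=0,1,\dots$;
- for every $r$ with $(r+1)\Delta\le L$, the arcs of Proposition 3 with $s=2$, $g=r\Delta$ and $e=\min\{L,(r+1)\Delta+w-1\}$;
- the arcs of Proposition 8 with $M=3\Delta$.

Their number is $Z+O\bigl((L/\Delta+1)mw\lambda^3+m\Delta\lambda^4\bigr)$, as required. Let $a$ be a maximal pattern.

i) *Reserving pairs.* As long as two types $i\ne j$ have $\operatorname{lcm}(l_i,l_j)\ge\Delta$ and unreserved masses at least $\Delta$, reserve a packet consisting of
$$\Bigl\lfloor\frac{\Delta}{3l_i}\Bigr\rfloor\text{ items of type }i\qquad\text{and}\qquad\Bigl\lfloor\frac{2\Delta/3+2w}{l_j}\Bigr\rfloor\text{ items of type }j .$$
Each packet has load at least $\Delta$, so there are at most $L/\Delta$ packets.

ii) *Using $\mathcal A_0$.* Let $i_1,\dots,i_k$ be the types whose unreserved mass is still at least $\Delta$. Any two of their lengths have least common multiple below $\Delta$.

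Start at $0$. For $\kappa=1,\dots,k-1$, place unreserved items of type $i_\kappa$ up to the last multiple of $\operatorname{lcm}(l_{i_\kappa},l_{i_{\kappa+1}})$ that they can reach. Such a multiple exists, and less than $\Delta$ of the unreserved mass is left over. Then place all unreserved items of type $i_k$.

This path lies in $\mathcal A_0$. Let $z$ be its end, with $z=0$ if $k=0$. Truncate the path at its first vertex that is at least $\lfloor z/\Delta\rfloor\Delta$. The items returned by the truncation have load less than $\Delta$.

iii) *Placing the packets.* Suppose that the current position lies in $[r\Delta,r\Delta+w)$. From the next packet, take all items of type $i$ and the least number of items of type $j$ needed to reach $[(r+1)\Delta,(r+1)\Delta+w)$.

The mass of type $j$ needed lies between $2\Delta/3-w$ and $2\Delta/3+2w$. It is therefore available, and at most $3w$ of the packet remains unused. The share of type $i$ lies between
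$$\frac{\Delta/3-w}{\Delta+w}\ge\frac18\qquad\text{and}\qquad\frac{\Delta/3}{\Delta-w}\le\frac12 .$$
Since $\operatorname{lcm}(l_i,l_j)\ge\Delta$, the chosen items are $2$-balanced with hub $i$. Proposition 3 places them, and we proceed to the next packet.

iv) *Placing the rest.* The unused parts of all packets have total load at most $3wL/\Delta\le\Delta$. Together with ii), this shows that every type has remaining mass at most $3\Delta$. All arcs leaving the current position are available, so Proposition 8 places the remaining items.

Exactness follows from Lemma 1(a). ∎

## 4 A One-Cut Model with Blocks

Following [13], we read a cut backwards. The *one-add* $(p,q)$, where $0<q<p\le L$, joins pieces of lengths $q$ and $p-q$. Let $N_r:=b_i$ if $r=l_i$, and $N_r:=0$ otherwise. A set $\mathcal M$ of one-adds defines the

**One-Cut Model**
$$\begin{aligned}
&\sum_{L-w<r\le L}z_r\to\min\\
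\text{s.t.}\quad&z_r+\sum_{(p,r)\in\mathcal M}y_{pr}+\sum_{(r+q,q)\in\mathcal M}y_{r+q,q}\ \ge\sum_{(r,q)\in\mathcal M}y_{rq}+N_r,&&r=1,\dots,L,\\
&y_{pq},\,z_r\in\mathbb Z_+ .
\end{aligned}$$

Here $z_r$ counts rolls trimmed to length $r$, and $z_r:=0$ for $r\le L-w$. The model has $|\mathcal M|+w$ variables.

An integer solution becomes a cutting plan if its cuts are executed in order of decreasing $p$. A rational solution becomes an integer solution for a multiple of $b$ after scaling. Hence both optimal values are at least those of the standard model. The model is therefore exact if every maximal pattern can be assembled by one-adds from $\mathcal M$.

As in [13], an arc $(p,i)$ with $p>0$ corresponds to the one-add $(p+l_i,l_i)$. The upper bounds of Theorems 4 and 10 thus carry over to one-cut models in which $q$ is always an item length.

This restriction on $q$ is made in [13], and it does not affect the optimal value. We now relax it and allow $q$ to be the length $xl_i$ of a *block* of $x$ equal items. A block is assembled with at most $2\lambda$ one-adds, by doubling and adding single items. A *jump* from $p$ to $p+xl_i$ then requires at most one further one-add.

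**Lemma 11.** Let $0\le g<g'\le L$ and $G:=g'-g\ge4w$. There is a set of arcs and jumps, realized by $O(mw\lambda^2)$ one-adds, with the following property. Suppose that the types of mass greater than $32w$ in $a$ have total mass at least $100\lambda^2G$. Then from every $p\in[g,g+3w)$ one can reach $[g',g'+3w)$ using only items of $a$.

*Proof.* Keep all arcs starting in $[g,g+3w)$. For every $n\in\{1,2,4,\dots\}$ with $G/n\ge4w$, define
$$c_r:=g+\lfloor rG/n\rfloor,\qquad T_r:=c_{r+1}-c_r\ge4w,\qquad V:=\bigcup_{r=0}^{n-1}[c_r,c_r+4w).$$
Write $p\in V$ as $c_r+\kappa w+o$ with $\kappa\in\{0,1,2,3\}$ and $0\le o<w$, and put
$$x:=\Bigl\lceil\frac{T_r-\kappa w}{l_i}\Bigr\rceil,\qquad\Phi(p,i):=\{p+xl_i,\ p+(x+1)l_i\}.$$
Both elements of $\Phi(p,i)$ lie in $[c_{r+1},c_{r+1}+3w)$. Both jumps are shorter than $T_r+2w\le2G/n$.

The set $\Phi(p,i)$ determines $r$, and the difference of its elements determines $i$. Given $\kappa$, it also determines $x$ and $p$. Hence (2) holds.

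For $n=1$ we keep all these jumps. For $n>1$ we keep the jumps of the set $\mathcal W$ from Lemma 6. Each $n$ contributes $O(mw\lambda)$ jumps and at most $16m$ different blocks. There are at most $\lambda$ values of $n$, which gives the stated size.

Now classify the types of mass greater than $32w$ according to $a_il_i\in[U,2U)$, where $U$ is a power of two. Some class has total mass at least $100\lambda G\ge200G$. If it contains $j$ types, then $jU>100G$ and $U>16w$. Let $n\in\{1,2,4,\dots\}$ be least with $2G/n\le U$. Each type of the class has enough items for one jump.

If $n=1$, a single jump suffices. If $n>1$, then $G/n>U/4>4w$, so this value of $n$ occurs in the construction, and $j>25n$.

Set $n$ types aside and let $R$ consist of the others. The arcs of the types set aside lead from $p$ to $n$ different vertices of $[c_0,c_0+4w)$. One of them is an admissible starting vertex in Lemma 6 with $t=1$. Since $\lfloor|R|/8\rfloor\ge n$, we can make the $n$ jumps that lead into $[g',g'+3w)$. ∎

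**Theorem 12.** For all $l$ and $L$, there is a set of $O(ml_1\log^5L)$ one-adds, each adding an item or a block of equal items, from which every maximal pattern can be assembled. In particular, the resulting one-cut model is exact.

*Proof.* Use the $O(\lambda^3)$ milestones from the proof of Proposition 8. For every $[g_\nu,g_{\nu+1})$, take the arcs of Lemma 7 with $M=32w$ and the arcs and jumps of Lemma 11. Add all arcs starting in $[g_N,L)$ or in one of the intervals $[g_\nu,g_\nu+3w)$. This requires $O(mw\lambda^5)$ one-adds.

Start at $0$ with a maximal pattern. At a position in $[g_\nu,g_\nu+3w)$ with $\nu<N$, the remaining load is at least $200\lambda^2G_\nu$ by (1). Hence Lemma 7 or Lemma 11 applies and leads into $[g_{\nu+1},g_{\nu+1}+3w)$. Once $g_N$ is reached, the remaining items are added one at a time. ∎

## 5 A Comparison of the Reduced Models

The reduced graph of [13] contains the arc $(p,i)$ whenever $p+l_i\le L$ and $p$ is a sum of item lengths that are at least $l_i$. For $l=(3,2)$ it has $4L/3+O(1)$ arcs. By Lemma 1(c) and Theorem 10, the smallest exact subgraph has $5L/6+o(L)$ arcs. The following instances show that the ratio can be unbounded, and that the term $ml_1$ in our bounds is necessary.

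**Theorem 13.** Fix $k\ge1$. For all integers $v\ge2$ and $K\ge1$, there are lengths with $m=(2k+1)v+1$, $l_1=\Theta(m^k)$ and $\lfloor L/l_1\rfloor=K$ such that:

(a) every tight one-cut model, with arbitrary one-adds, has $\Omega(ml_1)$ variables;

(b) every tight arcflow model has $\Omega(ml_1+L)$ variables;

(c) the reduced arcflow graph of [13] has $\Theta(mL)$ arcs.

The implied constants depend only on $k$.

*Proof.* Put $n:=2k+1$ and $Q:=n^kv$. There is one *long* type of length $w:=(n+1)^nQ^k$. There are $n$ groups of $v$ *short* types, with lengths
$$l(\gamma,x):=(n+1)^{\gamma-1}+(n+1)^n\sum_{e=0}^{k-1}x\gamma^eQ^e,\qquad1\le\gamma\le n,\quad0\le x<v .$$
We read these as numbers with $n$ digits in base $n+1$, followed by $k$ digits in base $Q$.

Adding at most $n$ short lengths causes no carry and gives a sum below $w$. The first $n$ digits of the sum count the items from each group. Moreover, a sum of at most $k$ short items from different groups determines these items, because the last $k$ digits form a Vandermonde system for their values of $x$.

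The $v^n$ ways of choosing one item from each group give at most $Q^k$ different sums. Some sum $\sigma$ therefore occurs for at least
$$v^n/Q^k=v^{k+1}/n^{k^2}=\Omega(mw)$$
choices. Put $L:=Kw+\sigma$. Each of these choices, together with $K$ long items, forms a pattern of load $L$, which we call *special*. If a pattern of load $L$ has at most $n$ short items, their sum equals $\sigma$, so the pattern is special.

(a) Let $a$ be special and take $b=a$. A tight model has a rational solution of value at most $1$. After scaling, it cuts the demand $\tau a$ from at most $\tau$ rolls, for some positive integer $\tau$. There is no room for waste, so we obtain $\tau$ patterns of load $L$ whose sum is $\tau a$.

Each of these patterns has at least $n$ short items, hence exactly $n$. It is therefore special, and since it uses only types of $a$, it equals $a$. Thus $a$ can be assembled from the one-adds of the model.

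In the assembly tree of $a$, choose a lowest node containing more than $k$ short items, and let $(p,q)$ be its one-add. Each of its two children contains at most $k$ short items, and so does the rest of the pattern. Hence the residues of $q$, $p-q$ and $L-p$ modulo $w$ determine $a$. Different special patterns therefore require different one-adds.

(b) The same argument applies to paths, with each arc $(p,i)$, $p>0$, viewed as the one-add $(p+l_i,l_i)$. In addition, $l(1,0)=1$, so Lemma 1(c) gives at least $L$ arcs.

(c) List the short types by decreasing length. Take the shortest initial segment that contains at least $v/2$ types from each of some $k$ groups. Any other group has more than $v/2$ types after this segment.

Combine between $0$ and $K-1$ long items with one item of the segment from each of the $k$ groups. This gives at least $K(v/2)^k$ different vertices. Each has an outgoing arc for every later type. Hence there are at least $K(v/2)^{k+1}=\Omega(mL)$ arcs, and there are at most $mL$. ∎

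Table 1 summarizes the numbers of variables on these instances. The upper bounds hold for all instances.

**Table 1:** Numbers of variables, omitting constants and powers of $\log L$

| Model | Lower bound | Upper bound |
|---|---|---|
| Reduced arcflow model of [13] | $mL$ | $mL$ |
| Smallest tight arcflow model | $ml_1+L$ | $ml_1+L$ |
| Smallest exact arcflow model | $ml_1+L$ | $m\sqrt{l_1L}+L$ |
| Smallest exact one-cut model with blocks | $ml_1$ | $ml_1$ |

## 6 Conclusions

We have shown that $mL$ variables are not needed when the roll is much longer than the items. Beyond the $Z$ arcs forced by single-item demands, $O(ml_1\log^4L)$ arcs of the ordinary arcflow graph preserve the Gilmore–Gomory bound, and $O(m\sqrt{l_1L}\log^4L)$ arcs preserve all maximal patterns. With blocks of equal items, an exact one-cut model needs only $O(ml_1\log^5L)$ variables in total.

We have not closed the gap for exact arcflow models. The worst case for our method is a pattern with about $\sqrt{L/l_1}$ types, each occurring about $\sqrt{L/l_1}$ times. Our results are also asymptotic existence statements. We have not optimized the constants or logarithmic factors, and we make no claim about solution times on instances of the sizes tested in [13].
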